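# A Short Proof of the Reduction from Mechanism Design to Algorithm Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the main theorem of Balcan, Blum, Hartline, and Mansour: in a large enough market, random sampling turns a $\beta$-approximate pricing algorithm into an incentive-compatible mechanism earning a $(1-\epsilon)/\beta$ fraction of the best offer's profit. The proof treats the two offers selected by the mechanism as a single pair. It has no case analysis, and the only probabilistic inequalities it uses are Markov's inequality and the union bound. It also lowers the constant in the theorem from $18$ to $8$, which we show is best possible.

*Key words:* Mechanism Design, Profit Maximization, Random Sampling Auction, Sample Complexity.

## 1 Introduction

A seller who knows the bidders' preferences faces a purely algorithmic problem: find the most profitable offer in some class $\mathcal G$. When preferences are private, running the same algorithm on the bids may give bidders a reason to lie. Random sampling removes this incentive. The seller divides the bidders into two halves, computes an offer from each half, and makes it to the other half.

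Balcan, Blum, Hartline, and Mansour [3, Theorem 1] showed that this costs little. Suppose that the algorithm is a $\beta$-approximation, that no bidder pays more than $h$, and that the best offer earns
$$\mathrm{OPT}_{\mathcal G}\ \ge\ \beta\,\frac{18h}{\epsilon^2}\ln\frac{2|\mathcal G|}{\delta}.$$
Then, except with probability $\delta$, the mechanism earns at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/\beta$.

Their proof shows that every offer earns about the same on both halves. The permitted error is relative for offers of large total profit and absolute for the others. This takes a two-case lemma, based on McDiarmid's inequality and a bound on the sum of squared payments. Three further cases follow, according to how many of the two selected offers have large profit.

**Our contributions:** We observe that the offers need not be controlled one at a time. On the halves that selected them, the two offers *together* always earn at least $\mathrm{OPT}_{\mathcal G}/\beta$. So the mechanism can fail only if some pair of offers reaches this level and then falls well below it when the halves are exchanged. One application of Markov's inequality shows that this is unlikely for any fixed pair.

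This removes both case analyses, the bound on squared payments, and the appeal to a concentration theorem. The resulting theorem is also stronger than the original.

**Related Work:** The random sampling auction is due to Goldberg, Hartline, and Wright [6]. For general $\mathcal G$ and $\beta$, the simplest earlier proof we know is the one in [3]. Later analyses give guarantees of other kinds. For instance, Alaei, Malekian, and Srinivasan [1] bound the competitive ratio for a digital good, and Syrgkanis [10] gives additive bounds for auctions learned from independent samples.

Our one lemma is proved by the classical exponential moment method, and it is of a type familiar in learning theory. Moment bounds for a random exchange of training and test points appear in Catoni [4], in Steinke and Zakynthinou [9], and, closest to the form used here, in Hellström and Durisi [7, Theorem 1]. The linearization $(1\pm t)^a\le 1\pm ta$ is standard in the analysis of multiplicative weights [2]. What we add is the application to the pair of selected offers at the single level $\mathrm{OPT}_{\mathcal G}/\beta$, together with the matching lower bound.

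**Structure of this paper:** Section 2 fixes the model. Section 3 contains the mechanism, the complete proof (Section 3.1), and the lower bound (Section 3.2). Section 4 concludes.

## 2 Model, Notation, and Definitions

We use the abstract model of [3]. There is a set $S=\{1,\dots,n\}$ of bidders and a finite class $\mathcal G$ of offers. Offer $g$ collects a payment $g(i)\in[0,h]$ from bidder $i$. As in [3], offers that agree on all of $S$ are counted once in $|\mathcal G|$. Supply is unlimited, so the profit of $g$ on $T\subseteq S$ is $g(T)=\sum_{i\in T}g(i)$. The benchmark is $\mathrm{OPT}_{\mathcal G}=\max_{g\in\mathcal G}g(S)$.

An algorithm $\mathcal A$ is a *$\beta$-approximation* if, on each input $T\subseteq S$, it returns an offer in $\mathcal G$ whose profit on $T$ is at least $\max_{g\in\mathcal G}g(T)/\beta$. Nothing else is assumed about how it chooses.

## 3 The Generic Reduction

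After collecting the bids, the mechanism $\mathrm{RSO}_{(\mathcal G,\mathcal A)}$ of [3] does the following.

1. It places each bidder in $S_1$ or $S_2$ by an independent fair coin.
2. It computes $g_1=\mathcal A(S_1)$ and $g_2=\mathcal A(S_2)$.
3. It offers $g_1$ to the members of $S_2$ and $g_2$ to the members of $S_1$.

No bidder can influence the offer they receive, so the mechanism is incentive compatible. Its profit is $g_1(S_2)+g_2(S_1)$.

### 3.1 Generic Analysis

**Theorem 1** *Let $\epsilon,\delta\in(0,1)$, let $\mathcal A$ be a $\beta$-approximation, and suppose that*
$$\mathrm{OPT}_{\mathcal G}\ \ge\ \beta\,\frac{4h}{\epsilon^2}\ln\frac{|\mathcal G|^2}{\delta}.$$
*Then $\mathrm{RSO}_{(\mathcal G,\mathcal A)}$ earns at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/\beta$ with probability at least $1-\delta$.*

Since $4\ln(|\mathcal G|^2/\delta)\le 8\ln(2|\mathcal G|/\delta)$, we obtain the following. The case $c=18$ is Theorem 1 of [3].

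**Corollary 2** *For any $c\ge 8$, the same conclusion holds whenever*
$$\mathrm{OPT}_{\mathcal G}\ \ge\ \beta\,\frac{ch}{\epsilon^2}\ln\frac{2|\mathcal G|}{\delta}.$$

To prove the theorem, we first consider one fixed pair of offers. We use Bernoulli's inequality: $(1+x)^a\le 1+ax$ for $x>-1$ and $0\le a\le1$.

**Lemma 3** *Fix $f,g\in\mathcal G$ and $p>0$. Let $U=f(S_1)+g(S_2)$ and $V=f(S_2)+g(S_1)$. Then*
$$\Pr\{U\ge p\ \text{ and }\ V\le(1-\epsilon)p\}\ \le\ e^{-\epsilon^2p/(4h)}.$$

**Proof:** Dividing $p$ and all payments by $h$, we may assume $h=1$. Put $t=\epsilon/2$ and
$$Z=(1+t)^U(1-t)^V.$$
This is a product of independent factors, one for each bidder. If $a=f(i)$ and $b=g(i)$, the factor of bidder $i$ is $(1+t)^a(1-t)^b$ or $(1+t)^b(1-t)^a$, according to that bidder's coin. By Bernoulli's inequality its mean is at most
$$\frac{(1+ta)(1-tb)+(1+tb)(1-ta)}{2}\ =\ 1-t^2ab\ \le\ 1.$$
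Hence $\mathbf E[Z]\le1$. On the event in the statement,
$$Z^{1/p}\ \ge\ (1+t)(1-t)^{1-\epsilon}\ =\ \frac{1-t^2}{(1-t)^{\epsilon}}\ \ge\ \frac1{1-t^2}\ \ge\ e^{t^2},$$
because Bernoulli's inequality gives $(1-t)^\epsilon\le 1-2t^2\le(1-t^2)^2$. By Markov's inequality, the event has probability at most $e^{-t^2p}$. □

**Proof of Theorem 1:** Let $p=\mathrm{OPT}_{\mathcal G}/\beta$, and let $g^*$ be an optimal offer for $S$. For every partition,
$$g_1(S_1)+g_2(S_2)\ \ge\ \frac{g^*(S_1)+g^*(S_2)}{\beta}\ =\ p.$$
So if the profit $g_1(S_2)+g_2(S_1)$ is below $(1-\epsilon)p$, then the event of Lemma 3 occurs for at least one of the $|\mathcal G|^2$ ordered pairs $(f,g)$, namely $(g_1,g_2)$. By the union bound, this has probability at most $|\mathcal G|^2e^{-\epsilon^2p/(4h)}\le\delta$. □

**Note:** Lemma 3 can also be derived as in Vapnik's relative deviation bounds [11,5], at the price of quoting Hoeffding's inequality [8]. That inequality says that $\Pr\{\sum_i\sigma_ic_i\ge x\}\le e^{-x^2/(2v)}$ for independent uniform signs $\sigma_i$, whenever $x,v>0$ and $\sum_ic_i^2\le v$. The sum $s=U+V$ is constant, and we may assume it is positive. Take $c_i=f(i)-g(i)$ and $v=hs$. On the event of the lemma, $U\ge p$ and $U\ge s/2$, so $\sum_i\sigma_ic_i=U-V\ge\epsilon U\ge\epsilon\sqrt{ps/2}$. This gives the same bound.

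### 3.2 A Lower Bound

A union bound over pairs may look wasteful, but the constant it produces cannot be improved. This section is not needed for Theorem 1.

**Theorem 4** *Corollary 2 is false for every constant $c<8$, even when $\beta=h=1$.*

**Proof:** Let
$$\psi(\epsilon)=(1-\epsilon)\ln(1-\epsilon)-(2-\epsilon)\ln(1-\epsilon/2)=\epsilon^2/4+O(\epsilon^3).$$
Fix a rational $\epsilon\in(0,1)$ so small that $c\,\psi(\epsilon)<2\epsilon^2$. Let $k$ be a large integer for which $m=(2-\epsilon)k$ is an integer, and set
$$q=\binom m{k+1}2^{-m},\qquad N=\lceil 2/q\rceil,\qquad \delta=\frac1{4k+2}.$$

The bidders form disjoint blocks: one large block of size $2k$, and $N$ small blocks of size $m$. Each block has its own offer, which collects $1$ from each member and $0$ from everyone else. Thus $\mathrm{OPT}_{\mathcal G}=2k$ and $|\mathcal G|=N+1$. Stirling's formula gives $\ln(1/q)=k\psi(\epsilon)+O(\log k)$. Hence, for large $k$,
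$$\frac c{\epsilon^2}\ln\frac{2|\mathcal G|}\delta\ =\ \frac{c\,\psi(\epsilon)}{\epsilon^2}\,k+O(\log k)\ \le\ 2k,$$
so the hypothesis of Corollary 2 holds.

The large block splits evenly with probability at least $1/(2k+1)$, since $k$ is the likeliest of its $2k+1$ possible counts in $S_1$. For each $j\in\{1,2\}$, the probability that no small block has exactly $k+1$ members in $S_j$ is $(1-q)^N\le e^{-2}$. The blocks split independently. So with probability at least
$$\frac{1-2e^{-2}}{2k+1}\ >\ \delta,$$
the large block splits evenly and each half contains $k+1$ members of some small block.

When this happens, an exact algorithm run on $S_j$ returns the offer of a small block with more than $k$ members in $S_j$. That offer earns less than $m-k=(1-\epsilon)k$ on the other half. The total profit is therefore less than $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$. □

## 4 Conclusions, Discussion, and Open Problems

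The reduction of [3] rests on two facts. The selected pair of offers always earns at least $\mathrm{OPT}_{\mathcal G}/\beta$ on the halves that selected it, and a fixed pair is unlikely to reach that level and then fall well below it when the halves are exchanged. The optimal offer enters only through the first fact. Consequently, $|\mathcal G|$ in Theorem 1 may be replaced by the number of offers that $\mathcal A$ can return on subsets of $S$, which slightly sharpens the corresponding bound from [3, Observation 7].

**Open Problems:** We have not revisited the structural risk minimization and covering number bounds of [3, Theorems 6 and 9]. It would be interesting to know whether working with pairs also gives the best constants there.

## References

[1] S. Alaei, A. Malekian, and A. Srinivasan. On Random Sampling Auctions for Digital Goods. arXiv:1303.4438, 2013.

[2] S. Arora, E. Hazan, and S. Kale. The Multiplicative Weights Update Method: A Meta-Algorithm and Applications. *Theory of Computing*, 8:121–164, 2012.

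[3] M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour. Reducing Mechanism Design to Algorithm Design via Machine Learning. *Journal of Computer and System Sciences*, 74(8):1245–1270, 2008. Preliminary version in FOCS 2005.

[4] O. Catoni. Improved Vapnik Cervonenkis Bounds. arXiv:math/0410280, 2004.

[5] C. Cortes, S. Greenberg, and M. Mohri. Relative Deviation Learning Bounds and Generalization with Unbounded Loss Functions. arXiv:1310.5796, 2013.

[6] A. Goldberg, J. Hartline, and A. Wright. Competitive Auctions and Digital Goods. In *Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms*, pages 735–744, 2001.

[7] F. Hellström and G. Durisi. Fast-Rate Loss Bounds via Conditional Information Measures with Applications to Neural Networks. arXiv:2010.11552, 2020.

[8] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

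[9] T. Steinke and L. Zakynthinou. Reasoning About Generalization via Conditional Mutual Information. In *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[10] V. Syrgkanis. A Sample Complexity Measure with Applications to Learning Optimal Auctions. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1704.02598.

[11] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
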